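# When can Wide Neural Networks Escape Saddle Points without Noise?

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomly initialised gradient descent can need exponential time to escape saddle points, and the general polynomial-time guarantees rely on noise in the iterates. It is not known whether noise is also needed to train a wide neural network on a loss that is non-convex in the network's outputs. We show that it is not, for two-layer networks whose activation has a jump in its second derivative, such as softsign, under a non-degeneracy condition on the inputs. For every smooth loss, full-batch gradient descent with a constant step size, standard initialisation and polynomial width reaches an $\varepsilon$-second-order stationary point in $\tilde O(\varepsilon^{-2})$ steps. This is the rate of perturbed gradient descent. The network stays in the neural tangent kernel (NTK) regime, yet its infinite-width limit has no such guarantee. On an explicit loss of $n$ outputs, the limit needs $2^{n-1}$ steps and the finite network needs $\tilde O(n)$.

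## 1 Introduction

Many training objectives are non-convex even as functions of the network's outputs. Examples are contrastive losses and non-linear inverse problems solved with a deep image prior (Ulyanov et al., 2018). Width does not remove this non-convexity. In the NTK regime (Jacot et al., 2018) the outputs follow preconditioned gradient descent on the loss, saddle points included.

Gradient descent almost surely avoids strict saddles (Lee et al., 2016), but it may take exponential time to do so (Du et al., 2017). Polynomial bounds use injected noise (Ge et al., 2015; Jin et al., 2017) or assumptions on minibatch noise (Daneshmand et al., 2018). Noise-free bounds exist for particular objectives, such as the matrix square root (Jain et al., 2017) and phase retrieval (Chen et al., 2019). *Du et al. (2017) leave open which other classes of non-convex problems plain gradient descent solves efficiently.*

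The theory of wide networks has not supplied such a class. Its global results assume a convex loss or a gradient-domination inequality, which rules out saddles (Du et al., 2019; Buskulic et al., 2023; Plenk et al., 2026). For general non-convex losses, Allen-Zhu et al. (2019) obtain only first-order stationarity. Arora et al. (2018) suggest that over-parameterisation can accelerate optimisation by preconditioning, but they do not treat saddle escape.

**Motivation and Contributions.** We ask *whether plain gradient descent on a wide network escapes the saddle points of an arbitrary smooth loss in polynomial time.*

Our starting point is an idea of Anil, Esser and Ghoshdastidar (2024). For cosine-similarity contrastive losses, they show that a bound on the derivative of the loss is enough to keep every neuron near its initial value. Neither convexity nor convergence is needed, and at width $M$ the NTK stays nearly constant for $M^{1/6}$ steps. For a dot-product loss, they show that initial fluctuations are amplified within time $O(\log M)$.

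We use the gap between these two time scales. Their bound also holds when the loss gradients are replaced by any bounded sequence, and this lets us treat the neurons as independent.

1. In Section 3, we compare finite and infinite width.

   *Observation 1:* The infinite-width dynamics can stall for exponential time (Proposition 6).

   *Observation 2:* A network of polynomial width leaves each saddle it meets in $O(\log M)$ steps, for every smooth loss (Theorem 9).

2. In Section 4, we draw the consequences.

   *Observation 1:* Plain gradient descent approximately minimises every loss with the strict saddle property.

   *Observation 2:* Over-parameterisation can give an exponential speed-up without leaving the NTK regime.

The theorem does not cover ReLU or analytic activations (see Section 5). All proofs are in the appendix.

## 2 Preliminaries and Problem Setup

**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\partial\psi$ for the Jacobian of $\psi$. The inputs are unit vectors $x_1,\dots,x_N\in\mathbb R^D$, and $\Gamma_{ij}=x_i\cdot x_j$. Each input has $Z$ outputs, and $n=NZ$.

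### 2.1 Loss

**Assumption 1 (Smooth loss).** $L:\mathbb R^n\to\mathbb R$ is bounded below, with $\ell$-Lipschitz gradient and $\rho$-Lipschitz Hessian.

A point $F$ is an *$\varepsilon$-second-order stationary point* ($\varepsilon$-SOSP) if $|\nabla L(F)|\le\varepsilon$ and $\lambda_{\min}(\nabla^2L(F))\ge-\sqrt{\rho\varepsilon}$.

### 2.2 Network

The neurons $\theta_m=(w_m,v_m)\in\mathbb R^Z\times\mathbb R^D$ are initialised with independent $\mathcal N(0,1)$ entries. The outputs are
$$F(\theta)=\frac1{\sqrt M}\sum_{m=1}^M\psi(\theta_m),\qquad \psi(w,v)=\big(w\,\phi(v\cdot x_j)\big)_{j\le N}\in\mathbb R^n .$$
Both layers are trained by gradient descent on $L(F(\theta))$ with constant step size $\eta$. We write $F_s$ for the outputs after $s$ steps.

The analytical NTK is $K=\mathbb E[\partial\psi\,\partial\psi^\top]$. Let $\Lambda=\|K\|$, and let $\lambda$ be the least eigenvalue of $(\mathbb E[\phi(v\cdot x_i)\phi(v\cdot x_j)])_{ij}$. Then $K\succeq\lambda I$. Put $\kappa=\Lambda/\lambda$.

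**Assumption 2 (Activation).** $\phi$ is $C^1$. On each half-line $\pm[0,\infty)$ it equals a function $\phi_\pm$ that is holomorphic, with bounded derivative, on the complex $r_0$-neighbourhood of that half-line, for some $r_0\in(0,1]$. Moreover $b:=\phi_+''(0)-\phi_-''(0)\neq0$.

**Assumption 3 (Non-degenerate inputs).** We have $\lambda>0$. There are $\mu\in(0,1]$ and $q\ge1$ such that $1-\Gamma_{ij}^2\ge\mu$ for $i\ne j$, and
$$\mathbb P\Big(\Big|\sum_jc_j\Gamma_{ij}\phi'(v\cdot x_j)\Big|\le\mu p^q\Big)\le p$$
for every $i$, every unit $c\in\mathbb R^N$ and every $p\in(0,1)$. Here $v$ is standard Gaussian on $x_i^\perp$.

Softsign, $\phi(z)=z/(1+|z|)$, and ELU satisfy Assumption 2. The next lemma verifies Assumption 3. Its first case is the deep image prior, where a network with one fixed input parameterises a point of $\mathbb R^n$.

**Lemma 4 (Admissible inputs).**

(a) If $N=1$ and $\phi'(0)\ne0$, Assumption 3 holds with $q=1$ and $\mu=\min\{1,|\phi'(0)|\}$.

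(b) Let $\phi$ be softsign, $\lambda>0$ and all $|\Gamma_{ij}|\ge\nu$. Suppose that for some $k\ge1$ and every $i$, the tensors $(x_j-\Gamma_{ij}x_i)^{\otimes k}$, $j\ne i$, have Gram matrix $\succeq\nu I$. Then Assumption 3 holds with $q=2k+1$ and $\mu=(\nu/2ND)^{O_k(1)}$.

(c) Fix $a$ and draw $N\le D^a$ inputs uniformly from the sphere. With probability tending to one as $D\to\infty$, (b) applies with $k$ and $1/\lambda$ bounded in terms of $a$, and with $\nu=D^{-2a-1}$.

**Parameters.** Fix $0<\varepsilon\le\ell^2/\rho$, $\Delta>0$, $\delta\in(0,1)$ and $0<\eta\le1/(4\ell\Lambda)$. With an absolute constant $C_0$, set
$$T_0=\Big\lceil\frac{30\log M}{\eta\lambda\sqrt{\rho\varepsilon}}\Big\rceil,\qquad T=T_0+\Big\lceil\frac{C_0\kappa^3\Delta\log^4M}{\eta\lambda\varepsilon^2}\Big\rceil,\qquad R=\frac1{32\,\eta\Lambda\rho T_0},$$
$$\Pi=2+N+D+Z+\Delta+\ell+\rho+\Lambda+\rho^{-1}+\lambda^{-1}+\mu^{-1}+\varepsilon^{-1}+\eta^{-1}+\delta^{-1}.$$
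The letter $P$ denotes a deterministic quantity in $[1,(\Pi\log M)^{C'}]$, where $C'$ depends only on $\phi$ and $q$. Its value may change between occurrences. Throughout, $M\ge\Pi^C$, with $C=C(\phi,q)$ so large that each of the finitely many $P$'s is at most $M^{1/100}$.

### 2.3 Constancy of the NTK under a Bounded Drive

A *drive* is a sequence $g=(g_0,\dots,g_T)$ in $\mathbb R^n$ with $|g_s|\le G:=\sqrt{2\ell\Delta}+1$. Starting from $\theta_m(0)=\theta_m$, define
$$\theta_m(s+1)=\theta_m(s)-\frac{\eta}{\sqrt M}\,\partial\psi(\theta_m(s))^\top g_s,\qquad Y_s(\theta;g)=\frac1{\sqrt M}\sum_m\psi(\theta_m(s)).\tag{1}$$
Under a fixed drive the neurons evolve independently, and $Y_s$ depends only on $g_0,\dots,g_{s-1}$. Gradient descent is the case $g_s=\nabla L(Y_s)$. Write $|g-g'|_{<s}=\max_{u<s}|g_u-g'_u|$.

Let $B=\sqrt{D+Z}+3\sqrt{\log M}$. Call $\theta$ *regular* if $\max_m|\theta_m|\le B$, $|F(\theta)|\le P$, and the empirical NTK is within $P/\sqrt M$ of $K$. By Gaussian concentration and Chebyshev's inequality, this has probability at least $1-\delta/4$.

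The next lemma is the argument of Anil et al. (2024), extended to compare two drives.

**Lemma 5 (Bounded drives keep the NTK constant).** Let $s\le T$.

(a) For $|\theta_m|\le3B$, the displacement $\theta_m(s)-\theta_m$ has norm at most $P/\sqrt M$ and is $P/\sqrt M$-Lipschitz in $(\theta_m,g)$.

(b) If $\theta$ is regular, then $Y_{s+1}-Y_s=-\eta K_sg_s$ with $\|K_s-K\|\le P/\sqrt M$, and
$$\Big|Y_s(\theta;g')-Y_s(\theta;g)+\eta K\sum_{u<s}(g'_u-g_u)\Big|\le\frac P{\sqrt M}\,|g-g'|_{<s}.$$

## 3 On the Escape from Saddle Points in the NTK Regime

### 3.1 The Infinite-Width Limit Can Stall for Exponential Time

For $N=1$ we have $K=\Lambda I$. The infinite-width dynamics is then ordinary gradient descent on $L$:
$$F_{s+1}=F_s-\eta\Lambda\nabla L(F_s),\qquad F_0\sim\mathcal N(0,\lambda I).\tag{2}$$
The lower bound of Du et al. (2017) therefore applies. We use a short variant of their construction whose smoothness constants do not depend on the dimension.

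**Proposition 6 (Exponential time at infinite width).** There are absolute constants $\ell,\rho,\varepsilon$ with the following property. For all $n$ and $\delta$, there is a loss satisfying Assumption 1, with $\sup L-\inf L=O_\phi(n\log(2n/\delta))$, on which (2) visits no $\varepsilon$-SOSP before step $2^{n-1}$ with probability at least $1-\delta$.

### 3.2 Networks of Polynomial Width Escape Quickly

By Proposition 6, approximating the network by its NTK limit cannot prove fast escape. The proof has to use the finite-width correction.

At each step where the gradient is not tiny, about $\sqrt M$ neurons have a preactivation close to the jump of $\phi''$. We show that their initial values can be adjusted to move the outputs at that step, while the earlier outputs stay essentially fixed.

Assign to neuron $m$ the input $i(m)\equiv m\pmod N$, and put $\zeta_m=v_m\cdot x_{i(m)}$. Let $\omega_m=(w_m,v_m^\perp)$ hold its other coordinates, so that $\theta=(\omega,\zeta)$. Fix $\varepsilon_2\in[1/P,1]$ and put $\tau=M^{-3T}$. A drive is *separated at $t$* if
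$$\Big|\sum_{u=\min(s,t)}^{\max(s,t)-1}g_u\Big|\ge\varepsilon_2\qquad\text{for all }s\in\{0,\dots,T\}\setminus\{t\}.$$

**Lemma 7 (Steering a single step).** Let $g$ be separated at $t$. There is a set $\mathcal G(g,t)$ of initialisations, jointly Borel in $(\theta,g)$ and of probability at least $1-e^{-M^{1/4}}$, with the following property.

For every $(\omega,\zeta^0)\in\mathcal G(g,t)$ and every unit $e\in\mathbb R^n$, there is a vector field $V$ on the cube $\|\zeta-\zeta^0\|_\infty\le M^{-4}$ that is bounded by $M$ and $M^2$-Lipschitz. Along each of its integral curves $\zeta(\sigma)$, $\sigma\ge0$, and for every drive $g'$,
$$\big|Y_s(\omega,\zeta(\sigma);g')-Y_s(\omega,\zeta(0);g')-\sigma\mathbf 1_{s=t}\,e\big|\le\sigma M^2|g-g'|_{<s}+\sigma\begin{cases}\tau M,&s<t,\\ P/\sqrt M,&s\ge t.\end{cases}$$

The error before time $t$ must be exponentially small, because earlier saddles may amplify it exponentially.

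For the analysis only, we introduce an auxiliary run
$$\tilde F_s=Y_s(\theta;\tilde g)+\tau\xi_s,\qquad\tilde g_s=\nabla L(\tilde F_s),$$
with independent $\xi_s\sim\mathcal N(0,I_n)$. This noise is too small to have a visible effect within $T$ steps. Its only role is to give the trajectory a bounded density.

For $t\le T-T_0$, let $\mathcal S_t$ be the event that all of the following hold:

- $\theta$ is regular, $|(\xi_0,\dots,\xi_T)|\le M$, and $\tilde g$ is a drive separated at $t$.
- $\lambda_{\min}(\nabla^2L(\tilde F_t))\le-\sqrt{\rho\varepsilon}/2$.
- $|\tilde F_s-\tilde F_t|\le R$ for $t\le s\le t+T_0$.

**Lemma 8 (Stalling is unlikely).** $\mathbb P(\mathcal S_t)=O(1/M)$.

We can now state the main result, which concerns the run without noise.

**Theorem 9 (Escape without noise).** Under Assumptions 1–3, there is $C=C(\phi,q)$ such that the following holds for every width $M\ge\Pi^C$. With probability at least $1-\delta$ over the initialisation, if $L(F_0)-\inf L\le\Delta$, then one of $F_0,\dots,F_T$ is an $\varepsilon$-SOSP of $L$. For $\eta=1/(4\ell\Lambda)$,
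$$T=O\Big(\frac{\kappa^4\,\ell\Delta}{\varepsilon^2}\log^4M+\frac{\kappa\,\ell}{\sqrt{\rho\varepsilon}}\log M\Big).$$

For $N=1$, the number $\kappa$ depends only on $\phi$. At polynomial width, the leading term then matches the $O(\ell\Delta\varepsilon^{-2}\log^4(\cdot))$ gradient evaluations of perturbed gradient descent (Jin et al., 2017).

## 4 On the Connection between Width and Global Optimisation

The first consequence follows directly from Theorem 9.

**Corollary 10 (Strict saddle losses).** Suppose also that every $\varepsilon$-SOSP of $L$ lies within distance $r$ of a global minimiser. Then, with probability at least $1-\delta$, if $L(F_0)-\inf L\le\Delta$, one of $F_0,\dots,F_T$ lies within distance $r$ of a global minimiser.

Landscapes of this kind arise in phase retrieval (Sun et al., 2018) and low-rank recovery (Ge et al., 2017). These losses are quartic, but it suffices that their first three derivatives are bounded on $\{L\le\inf L+\Delta+2\}$. To see this, compose $L$ with a smooth non-decreasing function that is the identity up to $\inf L+\Delta+1$ and constant from $\inf L+\Delta+2$ on. The new loss satisfies Assumption 1. It decreases along training by (9) below, so the iterates are unchanged.

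The second consequence combines Theorem 9 with Lemma 4(a) and Proposition 6.

**Corollary 11 (Exponential speed-up).** Take $N=1$, softsign or ELU, $\eta=1/(4\ell\Lambda)$, and the loss of Proposition 6. Each of the following holds with probability at least $1-\delta$.

- A network of width $\mathrm{poly}(n/\delta)$ reaches an $\varepsilon$-SOSP in $O(n\log^5(2n/\delta))$ steps.
- Its infinite-width limit, which is also gradient descent directly on $L$, needs at least $2^{n-1}$ steps.

## 5 Further discussion and open problems

**Constancy of the NTK and training time.** In Corollary 11, the empirical NTK stays within $P/\sqrt M$ of $K$ throughout training. A nearly constant NTK therefore does not imply that the kernel model predicts the training time, even up to polynomial factors.

**Open problem (Other activations).** For analytic activations such as tanh, no jump singles out one time step, so Lemma 7 has no direct analogue. For ReLU, the gradient step is discontinuous and the Lipschitz bounds of Lemma 5 fail. We do not know whether Theorem 9 holds in either case.

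**Open problem (Width and depth).** The exponent $C$ is large and we have not optimised it. The smallest sufficient width is unknown, and so is the extension to deep networks.

## Appendix A Proofs

We use two standard tools.

*Matrix Chernoff bound* (Tropp, 2012). Let $X_m$ be independent positive semidefinite $k\times k$ matrices with $\|X_m\|\le\beta$ and $\sum\mathbb EX_m\succeq\alpha I$. Then $\sum X_m\succeq\alpha I/2$ with probability at least $1-ke^{-\alpha/(8\beta)}$.

*Polynomial inequalities.* Let $p$ have degree at most $J$, where $J\ge2$, and let $\mathcal I=[J^{-2},1]$. Nikolskii's inequality gives $\sup_{\mathcal I}|p|\le3J\|p\|_{L^2(\mathcal I)}$. Markov's inequality gives $\sup_{\mathcal I}|p^{(j)}|\le(4J^2)^j\sup_{\mathcal I}|p|$. Taylor expansion at the endpoints then yields
$$\sup_{[0,\,1+J^{-2}]}\big(|p|+|p'|\big)=O(J^3)\,\|p\|_{L^2(\mathcal I)}.\tag{3}$$
The same bound holds for vector-valued $p$, and on the reflected interval.

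### A.1 Lemma 4 [Admissible inputs]

(a) The sum in Assumption 3 equals $\pm\phi'(0)$, and $\lambda=\mathbb E\,\phi(v\cdot x_1)^2>0$.

(b) Put $\tilde x_j=x_j-\Gamma_{ij}x_i$. The Gram condition gives $1-\Gamma_{ij}^2=|\tilde x_j|^2\ge\nu$. The sum in Assumption 3 is
$$u(v)=c_i+\sum_{j\ne i}c_j\Gamma_{ij}\phi'(v\cdot\tilde x_j),$$
where $v$ may be taken standard Gaussian in $\mathbb R^D$. If $\sum_{j\ne i}|c_j|\le1/4$, then $|u|\ge1/2$ and we are done. So assume $\sum_{j\ne i}c_j^2\ge1/(16N)$.

With probability at least $1-p/2$, all $|v\cdot\tilde x_j|\le\sqrt{2N/p}$. We have $|\phi^{(k+1)}(z)|\ge(1+|z|)^{-k-2}$ for $z\neq0$. By the Gram condition, some partial derivative of $u$ of order $k$ then has modulus at least
$$\beta=\tfrac14\,\nu^{3/2}N^{-1/2}D^{-k/2}\big(1+\sqrt{2N/p}\big)^{-k-2}.$$

Suppose also that $|u|\le\alpha^k\beta$, for some $\alpha>0$. Then there are $j<k$, a partial derivative $\tilde u$ of order $j$, and a coordinate $l$ with
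$$|\tilde u|\le\alpha^{k-j}\beta,\qquad|\partial_l\tilde u|\ge\alpha^{k-j-1}\beta .$$
Along a line in direction $l$, the function $\tilde u$ is rational of degree $O(kN)$ on each of at most $N$ intervals. It therefore has $O(kN^2)$ monotone pieces. On each piece, the two inequalities hold on a set of length at most $2\alpha$. A union bound gives probability $O(k^2N^2D^k\alpha)$. Choose $\alpha$ to make this $p/2$. Then $\alpha^k\beta\ge\mu p^{2k+1}$ with $\mu$ as stated.

(c) With probability tending to one, $D^{-2a-1}\le|\Gamma_{ij}|\le D^{-1/3}$ for all $i\ne j$. Since $\phi$ is not a polynomial, it has a non-zero normalised Hermite coefficient $\hat\phi_k$ with $k>3a$. By diagonal dominance, the Gram matrices in (b) and the matrix $(\Gamma_{ij}^k)_{ij}$ are $\succeq I/2$. The Hermite expansion gives $\lambda\ge\hat\phi_k^2/2$. ∎

### A.2 Lemma 5 [Bounded drives keep the NTK constant]

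On the ball of radius $4B$, the Jacobian $\partial\psi$ is bounded by $P$ and is $P$-Lipschitz. Each step of (1) therefore has length at most $P/\sqrt M$. Since $T\le P$, the neuron stays in the ball and its displacement is at most $P/\sqrt M$.

The distance $d_s$ between two runs satisfies $d_{s+1}\le(1+P/\sqrt M)d_s+(P/\sqrt M)|g_s-g'_s|$. Hence $d_s\le2d_0+(P/\sqrt M)|g-g'|_{<s}$. Inserting this in (1) and summing proves (a).

For (b), take $d_0=0$. Then (1) and (a) give
$$\theta'_m(s)-\theta_m(s)=-\frac\eta{\sqrt M}\partial\psi(\theta_m)^\top\sum_{u<s}(g'_u-g_u)+O\Big(\frac PM\Big)|g-g'|_{<s}.$$
On the segment between these two points, $\partial\psi=\partial\psi(\theta_m)+O(P/\sqrt M)$. Multiplying, summing over $m$ and using regularity gives the displayed bound. The same argument for a single step gives the formula for $Y_{s+1}-Y_s$. ∎

### A.3 Proposition 6 [Exponential time at infinite width]

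Choose smooth even functions $Q$ and $S$, non-decreasing in $|y|$, such that:

- $Q(y)=y^2/2$ for $|y|\le4$, and $Q$ is constant for $|y|\ge5$.
- $S(y)=0$ for $|y|\le1$, and $S(y)=1$ for $|y|\ge2$.

With the conventions $S(y_0)=1$ and $Q(y_{n+1})=0$, define
$$L_0(y)=\sum_{j=1}^n\big(1-2S(y_{j-1})\big)Q(y_j),\qquad L(F)=A^2L_0(F/A),\qquad A=1+\sqrt{2\lambda\log(2n/\delta)}.$$
The Hessian is tridiagonal with bounded Lipschitz entries, so we may take absolute constants $\ell,\rho\ge1$. The range of $L$ has length $O(nA^2)$. Let $\varepsilon=1/(4\rho)$.

In the variable $y=F/A$, (2) is gradient descent on $L_0$ with step $\alpha=\eta\Lambda\le1/4$. It starts in $[-1,1]^n$ with probability at least $1-\delta$. We have
$$\partial_jL_0=(1-2S(y_{j-1}))Q'(y_j)-2S'(y_j)Q(y_{j+1}).$$
Let $t_j\ge1$ be the first time at which $|y_j|>1$. Before $t_j$, each step multiplies $y_j$ by a factor in $[1-\alpha,1+\alpha]$. Before $t_{j-1}$, this factor is $1-\alpha$. Since $(1-\alpha)(1+\alpha)<1$, we get $t_j\ge2t_{j-1}$, and so $t_n\ge2^{n-1}$.

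At any time before $t_n$, let $j$ be the first index with $|y_j|<3$. Then $S(y_{j-1})=1$, so $|\partial_jL_0|\ge|y_j|$. If $|y_j|<1$, then $\partial_j^2L_0=-1$. Thus either $|\nabla L|\ge1$ or $\lambda_{\min}(\nabla^2L)\le-1$, and the point is not an $\varepsilon$-SOSP. ∎

### A.4 Lemma 7 [Steering a single step]

**Step 1: Neurons that meet the jump only at time $t$.** Fix $m$, write $i=i(m)$, and suppose $|\omega_m|\le B$. Let $z_j(s)=v_m(s)\cdot x_j$ under the drive $g$, viewed as a function of $\zeta_m\in[-1,1]$. By Lemma 5(a), each $z_j(s)$ is $2$-Lipschitz. Also $z_i(t)$ increases with slope at least $1/2$, and has a unique zero $\zeta_m^*=O(P/\sqrt M)$. Set
$$p=\frac1{10T},\qquad h=\frac{\eta\mu p^{q+1}\varepsilon_2}{16\sqrt{ZM}},\qquad\text{so that}\quad\frac1{P\sqrt M}\le h\le\frac P{\sqrt M}.$$
Call $\omega_m$ *isolated* if $|\omega_m|\le B$ and, at $\zeta_m^*$, we have $|z_j(s)|\ge8h$ for all $(s,j)\ne(t,i)$. We claim that this has probability at least $1/2$.

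For $j\ne i$, we have $z_j(s)=v_m^\perp\cdot x_j+O(P/\sqrt M)$, and $v_m^\perp\cdot x_j$ is Gaussian with variance at least $\mu$. These conditions fail with probability at most $P/\sqrt M$.

For $j=i$, let $\Sigma\in\mathbb R^{N\times Z}$ be the sum of the drive between $s$ and $t$, with rows $\Sigma_l$. By (1) and Lemma 5(a),
$$|z_i(s)|=\frac\eta{\sqrt M}\Big|w_m\cdot\sum_l\Gamma_{il}\,\phi'(v_m^\perp\cdot x_l)\,\Sigma_l\Big|+O(P/M).$$
By separation, some column of $\Sigma$ has norm at least $\varepsilon_2/\sqrt Z$. Apply Assumption 3 to that column, and then use that $w_m$ is an independent Gaussian. The main term is at least $16h$ with probability at least $1-2p$. A union bound over $s$ proves the claim.

Call $m$ a *candidate* if $\omega_m$ is isolated and $y_m:=(\zeta_m-\zeta_m^*)/h\in[-1,1]$. Given an isolated $\omega_m$, this has probability between $h/2$ and $h$. Also, $\mathbb E[\mathbf 1_Eww^\top]\succeq cI$ for every event $E$ of probability at least $1/2$, with $c>0$ absolute. The scalar and matrix Chernoff bounds show that, with probability at least $1-Pe^{-\sqrt M/P}$,
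$$\#\{\text{candidates}\}\le P\sqrt M,\qquad\sum_{m\text{ candidate},\ i(m)=i}w_mw_m^\top\succeq\frac{\sqrt M}PI\quad\text{for all }i.\tag{4}$$
Condition on $\omega$ and on the set of candidates, and assume (4). The $y_m$ of the candidates are then independent, with densities at least $1/4$ on $[-1,1]$.

**Step 2: Extracting the jump.** Let $\bar n=n(T+1)$. For a candidate and $0<|y|\le2$, let $a_m(y)\in\mathbb R^{\bar n}$ be the derivative of $(\psi(\theta_m(s)))_{s\le T}$ with respect to $\zeta_m$, evaluated at $\zeta_m^*+hy$. On this range $z_i(t)$ has the sign of $y$, and every other preactivation keeps its sign.

Replace each occurrence of $\phi$ in (1) by the branch for that sign, using $\phi_\pm$ at $(t,i)$. This gives two versions $\Psi^\pm$ of the map $\zeta_m\mapsto(\psi(\theta_m(s)))_{s\le T}$.

Both are holomorphic and bounded by $P$ on the disc $|\zeta_m-\zeta_m^*|\le r_0/2$. Indeed, the proof of Lemma 5(a) applies to complex arguments, and by induction it keeps every preactivation within $3r_0/4$ of its half-line.

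We have $a_m(y)=(\Psi^\pm)'(\zeta_m^*+hy)$ for $\pm y>0$. Take $J=10T+10$. By Cauchy's estimates, each of these two branches is within $\tau M^{-4}$ in $C^1[-2,2]$ of its Taylor polynomial of degree $J$.

Let $U=\{y:J^{-2}\le|y|\le1\}$. In $L^2(U)$, project $y_+=\max(y,0)$ onto the span of $\mathbf 1_{y>0}$ and the polynomials of degree at most $J$. The residual is a polynomial on each side of $0$, and the derivatives of these two polynomials at $0$ differ by $1$. By (3), the residual has norm at least $1/P$. Dividing it by its squared norm gives a function $\chi$ on $U$ with
$$\|\chi\|_{L^2}\le P,\qquad\int\chi\,y_+=1,\qquad\int\chi\,\mathbf 1_{y>0}=0,\qquad\int\chi\,y^j=0\quad(0\le j\le J).$$

Put $\Xi=\Psi^+-\Psi^-$. The branch $\Psi^-$ contributes $O(P\tau M^{-4})$ to $\int\chi a_m$. Taylor expansion shows that the remaining part is $h\,\Xi''(\zeta_m^*)+O(Ph^2)$. We examine its component at each time $s$.

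- For $s<t$, the component $\Xi_s$ vanishes identically, so it contributes nothing.
- For $s>t$, both runs use the same branches at time $s$, and both stay within $P/\sqrt M$ of their common initial point. So $|\Xi_s|\le P/\sqrt M$ on the disc, and $\Xi_s''(\zeta_m^*)=O(P/\sqrt M)$.
- For $s=t$, only block $i$ is non-zero, and it equals $w_m(t)(\phi_+-\phi_-)(z_i(t))$. Its second derivative at $\zeta_m^*$ is $b\,w_m+O(P/\sqrt M)$.

Let $\bar w_m\in\mathbb R^n$ have $w_m$ in block $i(m)$ and zeros elsewhere. We have shown that
$$\Big(\int\chi\,a_m\Big)_s=\begin{cases}O(P\tau M^{-4}),&s<t,\\ h\big(\mathbf 1_{s=t}\,b\,\bar w_m+O(P/\sqrt M)\big),&s\ge t.\end{cases}\tag{5}$$

**Step 3: Removing neurons of high leverage.** This step follows the outlier removal idea of Dunagan and Vempala (2004). For a set $S$ of candidates, let
$$A_m=\int_Ua_ma_m^\top\,dy,\qquad Q=\tau^2I+\sum_{m\in S}A_m .$$
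Start with all candidates. While some $m\in S$ has $\operatorname{tr}(Q^{-1}A_m)>M^{-1/3}$, delete the first such $m$.

Each deletion multiplies $\det Q$ by $\det(I-Q^{-1/2}A_mQ^{-1/2})\le e^{-M^{-1/3}}$. Since $\tau^{2\bar n}\le\det Q\le(PM)^{\bar n}$, there are at most $PM^{1/3}$ deletions. By (4), the final set satisfies
$$W_i:=\sum_{m\in S,\ i(m)=i}w_mw_m^\top\succeq(\sqrt M/P)\,I\quad\text{for all }i.$$

For $m\in S$ we have $\|Q^{-1/2}a_m\|_{L^2(U)}\le M^{-1/6}$. Apply (3) to the Taylor polynomials, and use $\|Q^{-1/2}\|\le1/\tau$ for the remainders. This gives
$$|Q^{-1/2}a_m(y)|+|Q^{-1/2}a_m'(y)|\le PM^{-1/6}\qquad(0<|y|\le1+J^{-2}).\tag{6}$$

The set $S$ does not depend on the $y_m$. Let $S'=\{m\in S:y_m\in U\}$ and
$$\hat Q=\tau^2I+\sum_{m\in S'}a_m(y_m)a_m(y_m)^\top,$$
so that $\mathbb E\hat Q\succeq Q/4$. Apply the matrix Chernoff bound to $Q^{-1/2}\hat QQ^{-1/2}$, splitting the deterministic term into $M$ equal parts. By (6), $\hat Q\succeq Q/8$ with probability at least $1-\bar ne^{-M^{1/3}/P}$.

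Let $\mathcal G(g,t)$ be the event that (4) holds and $\hat Q\succeq Q/8$. It has the stated probability, and each operation defining it is Borel in $(\theta,g)$.

**Step 4: The vector field.** Write $e=(e_i)_{i\le N}$, and set
$$c_m=\frac{\sqrt M}{bh}\,w_m^\top W_{i(m)}^{-1}e_{i(m)}\quad(m\in S),\qquad\bar a=\sum_{m\in S}c_m\int\chi\,a_m .$$
Then $\sum c_m\bar w_m=\sqrt M\,e/(bh)$ and $\sum c_m^2\le PM^{3/2}$. By (4), also $\sum|c_m|\le PM$. So (5) gives
$$|\bar a_s|/\sqrt M\le\tau\quad(s<t),\qquad\bar a_s/\sqrt M=\mathbf 1_{s=t}\,e+O(P/\sqrt M)\quad(s\ge t).\tag{7}$$
By Cauchy–Schwarz, $|x\cdot\bar a|\le\|\chi\|_{L^2}(\sum c_m^2)^{1/2}(x^\top Qx)^{1/2}$ for every $x$. Hence $|Q^{-1/2}\bar a|\le PM^{3/4}$.

For $\zeta$ in the cube, let $X(\zeta)$ be the $\bar n\times M$ matrix whose column $m$ is $a_m((\zeta_m-\zeta_m^*)/h)$ for $m\in S'$ and zero otherwise. The set $S'$ is the one determined by $\zeta^0$. On the cube, each argument stays within $M^{-3}$ of $U$.

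By (6), the matrix $\tilde X(\zeta)=Q^{-1/2}[X(\zeta),\ \tau I]$ is $\sqrt M$-Lipschitz. Since $\tilde X\tilde X^\top\succeq I/8$ at $\zeta^0$, its least singular value is at least $1/3$ throughout the cube. Its pseudo-inverse satisfies
$$d\tilde X^+=-\tilde X^+(d\tilde X)\tilde X^++(I-\tilde X^+\tilde X)(d\tilde X)^\top(\tilde X\tilde X^\top)^{-1},$$
so $\tilde X^+$ is $18\sqrt M$-Lipschitz.

Define $(V,V')=\tilde X^+Q^{-1/2}\bar a$. Both parts are bounded by $M$ and are $M^2$-Lipschitz. The field $V$ is supported on the coordinates in $S'$, and $XV=\bar a-\tau V'$. The derivative of $(Y_s(\cdot\,;g))_{s\le T}$ along $V$ is $XV/\sqrt M$. With (7), this proves the lemma for $g'=g$.

**Step 5: Changing the drive.** Let $m\in S'$ and $d=|g-g'|_{<s}$. We claim that the difference between the values of $\psi(\theta_m(s))$ under $g'$ and under $g$ is $Pd$-Lipschitz in $\zeta_m$ on the cube.

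Under $g$, all preactivations have modulus at least $h/(4J^2)$ on the cube. If $d\le1/P$, Lemma 5(a) shows that their signs up to time $s$ are the same under $g'$. The difference then extends holomorphically to the disc of Step 2, where it is bounded by $Pd$. Cauchy's estimate gives the claim. If $d>1/P$, the claim holds because each of the two terms is $P$-Lipschitz.

Sum over $m\in S'$ and use $|\zeta(\sigma)-\zeta(0)|\le M\sigma$. The additional error is at most $PMd\sigma\le M^2d\sigma$. ∎

### A.5 Lemma 8 [Stalling is unlikely]

**Step 1: Lemma 7 applies to the realised drive.** The joint density of $\theta$ and $(\tilde F_0,\dots,\tilde F_T)$ is the Gaussian density of $\theta$ multiplied by
$$\prod_{s\le T}(2\pi\tau^2)^{-n/2}\exp\Big(-\frac{|\tilde F_s-Y_s(\theta;\tilde g)|^2}{2\tau^2}\Big)\le\tau^{-\bar n}.$$
Here $\tilde g$ is a function of the path $\tilde F$ alone. This representation is familiar from dynamical mean-field theory (Martin et al., 1973). We use it as in the max-information argument of Dwork et al. (2015).

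On $\mathcal S_t$, Lemma 5 gives $|\tilde F_s|\le M$ for all $s$. Integrating first over $\theta$ and then over the path,
$$\mathbb P\big(\mathcal S_t,\ \theta\notin\mathcal G(\tilde g,t)\big)\le(2M/\tau)^{\bar n}e^{-M^{1/4}}\le e^{P-M^{1/4}}\le1/M .$$

Tile $\mathbb R^M$ by cubes of side $M^{-4}$. The probability that $\zeta$ lies within $M^{-6}$ of a face is $O(1/M)$. Let $\mathcal S'$ be $\mathcal S_t$ with these two exceptional events removed.

**Step 2: Reduction to a statement about two points.** Condition on $\omega$, on $\tilde F_0,\dots,\tilde F_{t-1}$ and on $\xi_t,\dots,\xi_T$. The whole run is now a function of $\zeta$. The conditional law $\mathfrak m$ of $\zeta$ has density proportional to
$$\exp\Big(-\tfrac12|\zeta|^2-\tfrac12\sum_{s<t}|\xi_s(\zeta)|^2\Big),\qquad\xi_s(\zeta)=\frac{\tilde F_s-Y_s(\omega,\zeta;\tilde g)}\tau .$$
Fix a cube $\mathcal C$ of the tiling, and let $\mathcal A\subseteq\mathcal C$ be the set on which $\mathcal S'$ holds. It suffices to prove $\mathfrak m(\mathcal A)\le2\,\mathfrak m(\mathcal C)/M$.

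Assume $\mathcal A$ is non-empty. Pick $\zeta^0\in\mathcal A$, with outputs $\tilde F^0$ and drive $g^0$, and let $H=\nabla^2L(\tilde F^0_t)$. Let $\gamma\ge\lambda\sqrt{\rho\varepsilon}/2$ be the top eigenvalue of $-K^{1/2}HK^{1/2}$. Choose a unit vector $e$ with $KHe=-\gamma e$. Let $\Phi_\sigma$ be the flow of the field that Lemma 7 gives for $g^0$, $\zeta^0$ and $e$.

For $0\le\sigma\le M^{-7}$, this flow has three properties on $\mathcal A$.

- It moves $\zeta$ by at most $M^{-6}$, so $\Phi_\sigma(\mathcal A)\subseteq\mathcal C$.
- It moves each $\xi_s(\zeta)$, $s<t$, by at most $M^{-6}$. Since $|\zeta|,|\xi|\le M$ on $\mathcal A$, the log-density changes by $O(M^{-4})$.
- It shrinks distances by a factor no smaller than $e^{-M^2\sigma}$. It therefore shrinks volumes by a factor no smaller than $e^{-M^{-4}}$.

Hence $\mathfrak m(\Phi_\sigma\mathcal A)\ge\mathfrak m(\mathcal A)/2$.

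Step 3 shows that $\zeta$ and $\Phi_\sigma\zeta$ cannot both lie in $\mathcal A$ when $M^{-8}\le\sigma\le M^{-7}$. By uniqueness of integral curves, the $M$ sets $\Phi_{jM^{-8}}\mathcal A$, $0\le j<M$, are then disjoint subsets of $\mathcal C$. This gives the required bound.

**Step 3: Two steered runs cannot both stall.** We adapt the coupling argument of Jin et al. (2017). Take any $\zeta,\zeta'\in\mathcal A$, with drives $g,g'$. For $t\le s\le t+T_0$, put
$$d_s=\tilde F_s(\zeta')-\tilde F_s(\zeta),\qquad u_s=Y_s(\omega,\zeta';g)-Y_s(\omega,\zeta;g).$$
For a fixed drive, $Y_s$ is $P$-Lipschitz in $\zeta$ on $\mathcal C$, so $|u_s|\le PM^{-7/2}$. For the same reason, both runs are within $R$ of $\tilde F^0_t$ at time $t$. They therefore stay within $2R$ of $\tilde F_t^0$ during the window.

It follows that $g'_s-g_s=(H+E_s)d_s$ with $\|E_s\|\le2\rho R$. The drives agree before time $t$, so Lemma 5(b) gives
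$$d_s=u_s+o_s-\eta K\sum_{j=t}^{s-1}(H+E_j)d_j,\qquad|o_s|\le\frac P{\sqrt M}\max_{t\le j<s}|d_j| .$$
With $A=I-\eta KH$, variation of constants yields
$$d_s=\big(\mathcal T(u+o)\big)_s-\eta\sum_{j=t}^{s-1}A^{s-1-j}KE_jd_j,\qquad(\mathcal Tu)_s:=u_s-\eta\sum_{j=t}^{s-1}A^{s-1-j}KHu_j .$$

In the norm $|x|_K=|K^{-1/2}x|$, the operator $A$ has norm $1+\eta\gamma$, and $KE_j$ has norm at most $2\Lambda\rho R$. Define
$$\alpha_t=1,\qquad\alpha_s=\eta\gamma(1+\eta\gamma)^{s-t-1}\quad(s>t),\qquad\|d\|_*=\max_{t\le s\le t+T_0}|d_s|_K/\alpha_s .$$
Since $\eta\gamma T_0\ge15\log M$, these weights satisfy
$$\sum_{j=t}^{s-1}(1+\eta\gamma)^{s-1-j}\alpha_j\le2T_0\,\alpha_s,\qquad\alpha_j\le P\alpha_s\quad(j\le s).$$
Thus $\mathcal T$ has norm at most $P$ for $\|\cdot\|_*$, and by the choice of $R$,
$$\|d-\mathcal Tu\|_*\le\big(4\eta\Lambda\rho RT_0+P/\sqrt M\big)\|d\|_*\le\tfrac14\|d\|_* .$$
Consequently
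$$\|d-\mathcal Tu\|_*\le\tfrac13\|\mathcal Tu\|_* .\tag{8}$$

First apply (8) to the pair $(\zeta^0,\zeta)$. The bound on $u_s$ gives $|g-g^0|_{<s}\le\alpha_sM^{-3}$.

Now suppose that $\zeta'=\Phi_\sigma\zeta\in\mathcal A$ with $\sigma\ge M^{-8}$. Lemma 7 gives
$$u_s=\sigma\big(\mathbf 1_{s=t}\,e+O(P/\sqrt M+\alpha_s/M)\big).$$
The operator $\mathcal T$ sends the sequence $(\mathbf 1_{s=t}e)_s$ to $(\alpha_se)_s$. So $\mathcal Tu$ is within $\sigma|e|_K/10$ of $\sigma(\alpha_se)_s$ in $\|\cdot\|_*$.

Since $\eta\gamma\le1/4$, we have $(1+\eta\gamma)^{T_0}\ge e^{0.8\eta\gamma T_0}\ge M^{12}$. By (8),
$$|d_{t+T_0}|_K\ge\tfrac12\,\sigma\,\alpha_{t+T_0}|e|_K\ge M^4/P .$$
This contradicts $|d_{t+T_0}|\le4R\le P$. ∎

### A.6 Theorem 9 [Escape without noise]

Let $g_s=\nabla L(F_s)$. Suppose that $\theta$ is regular and $L(F_0)-\inf L\le\Delta$.

**Step 1: Descent.** If $L(F_s)-\inf L\le\Delta$, smoothness gives $|g_s|\le G-1$. Lemma 5(b) then applies, with $\|K_s-K\|\le\lambda/4$. Therefore
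$$g_s^\top K_sg_s\ge\tfrac34\,g_s^\top Kg_s,\qquad|K_sg_s|^2\le2\Lambda\,g_s^\top Kg_s .$$
Using $\eta\ell\Lambda\le1/4$ and induction on $s$, we obtain
$$L(F_s)-L(F_{s+1})\ge\max\Big\{\frac{\eta\lambda}2|g_s|^2,\ \frac{|F_{s+1}-F_s|^2}{4\eta\Lambda}\Big\}.\tag{9}$$
We also have $|F_{s+1}-F_s|\le2\eta\Lambda|g_s|$, and hence $|g_{s+1}-g_s|\le|g_s|/2$.

**Step 2: The initial point.** We bound the probability that both $|g_0|<\varepsilon_1$ and $\lambda_{\min}(\nabla^2L(F_0))<-\sqrt{\rho\varepsilon}$.

Given the first layer, $F_0$ is Gaussian. By Chebyshev's inequality, its covariance is $\succeq\lambda I/2$ except with probability $P/M$. In that case $F_0$ contains an independent $\mathcal N(0,\lambda I/2)$ summand, and we condition on the remainder.

On the event in question, there are coordinates $i,j$ with $|\partial_i\partial_jL|\ge\beta:=\sqrt{\rho\varepsilon}/n$ and $|\partial_jL|<\varepsilon_1$. Fix $i,j$ and all coordinates except the $i$th. Cut the resulting line into intervals of length $\beta/(2\rho)$.

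On any interval containing such a point, $\partial_jL$ is monotone with slope at least $\beta/2$ in modulus. The event thus occupies length at most $4\varepsilon_1/\beta$ there. The suprema of the Gaussian density over the intervals sum to at most $P$. The total probability is therefore at most $P\varepsilon_1+P/M$, with $P$ independent of $\varepsilon_1$.

Choose $\varepsilon_1=1/P$ so that this probability is at most $\delta/4$, and so that $\varepsilon_1\le\varepsilon/2$ and $4\eta\Lambda\varepsilon_1T_0\le R/4$. Call a time $t$ *active* if $|g_t|\ge\varepsilon_1$. Outside the event just bounded, either $F_0$ is an $\varepsilon$-SOSP or time $0$ is active.

**Step 3: No stalling at active times.** Let $t$ be active. If $t\ge1$, then $|g_{t-1}|\ge2\varepsilon_1/3$. By (9), $|L(F_s)-L(F_t)|\ge\eta\lambda\varepsilon_1^2/8$ for every $s\ne t$. Smoothness and $|g_t|\le G$ then give $|F_s-F_t|\ge1/P$.

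By Lemma 5(b), $F_s-F_t$ equals $\mp\eta K$ times the sum of the drive between $s$ and $t$, up to an error $P/\sqrt M$. These sums therefore have norm at least $2\varepsilon_2$ for some $\varepsilon_2=1/P$. This fixes $\varepsilon_2$.

Except with probability $P/M^2$, we have $|\xi|\le M$. In that case Lemma 5(b) gives
$$|\tilde F_s-F_s|\le\tau M+P\max_{u<s}|\tilde F_u-F_u|$$
as long as $|\tilde g_u|\le G$ for all $u<s$. By induction, $\tilde g$ is a drive and $|\tilde F_s-F_s|\le\tau M^{s+2}\le M^{-T}$ for all $s\le T$.

Suppose that an active time $t\le T-T_0$ has $\lambda_{\min}(\nabla^2L(F_t))<-\sqrt{\rho\varepsilon}$, and that $|F_s-F_t|\le R/2$ for $t\le s\le t+T_0$. Then $\mathcal S_t$ holds. By Lemma 8 and a union bound, the probability that any such time exists is at most $P/M$.

All the exceptional events together have probability at most $\delta/2+P/M\le\delta$. We now work outside them.

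**Step 4: Counting steps.** Suppose that none of $F_0,\dots,F_T$ is an $\varepsilon$-SOSP. From each active $t\le T-T_0$ we find a later active time $t'\le t+T_0$.

- If $|g_t|>\varepsilon$, take $t'=t+1$. It is active, and the loss drops by at least $\eta\lambda\varepsilon^2/2$.
- Otherwise $\lambda_{\min}(\nabla^2L(F_t))<-\sqrt{\rho\varepsilon}$. By Step 3, $|F_s-F_t|>R/2$ for some $s\in(t,t+T_0]$. The steps $j\in[t,s)$ with $|g_j|<2\varepsilon_1$ move the outputs by at most $R/4$ in total. So there is a last $j\in[t,s)$ with $|g_j|\ge2\varepsilon_1$. Then $t'=j+1$ is active and $|F_{t'}-F_t|\ge R/4$. By (9) and Cauchy–Schwarz, the loss drops by at least $R^2/(64\eta\Lambda T_0)$.

In both cases, the definitions of $R$ and $T_0$ give
$$L(F_t)-L(F_{t'})\ge(t'-t)\,\frac{c\,\eta\lambda\varepsilon^2}{\kappa^3\log^4M}$$
for an absolute constant $c>0$.

Start from the active time $0$ and repeat until the time exceeds $T-T_0$. With $C_0=2/c$, the total drop exceeds $\Delta$. This is a contradiction. ∎
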